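\documentclass[12pt]{article}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\bE}{\mathbb E}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\M}{\mathcal M}
\newcommand{\D}{\mathcal D}
\newcommand{\cM}{c_{\mathsf M}}
\newcommand{\HS}{\mathsf{HS}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{Minimax optimal online estimation for functional linear models with arbitrary covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a one-pass stochastic gradient algorithm that estimates the slope of a functional linear model nearly as well as any estimator can, whatever the covariance of the predictor. After $T$ observations it stores $O(\log^2T)$ functions, and it knows neither the covariance nor the horizon. Under a fourth moment condition, its risk over a ball of a reproducing kernel Hilbert space is within a polylogarithmic factor of the minimax risk, for every kernel, every covariance and every given quadratic loss. Polynomial minimax rates are attained with no logarithmic loss. No alignment, link, source or eigenvalue decay condition is used. The first result also covers linear regression under an arbitrary covariate shift with known target covariance. In contrast, we prove that all estimators built from the kernel Gram matrix can miss the minimax rate of $L^2$ slope estimation by a power of $T$, although some of them are optimal for prediction.
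\end{abstract}

\section{Introduction}

Let $\mathcal T=[0,1]^d$. The subject of this paper is the functional linear model
\begin{equation}\label{model}
Y=\int_{\mathcal T}\beta^*(u)X(u)\,du+\varepsilon=\langle\beta^*,X\rangle_2+\varepsilon ,
\end{equation}
where $X$ is a random element of $L^2(\mathcal T)$, $\bE[\varepsilon|X]=0$ and $\bE[\varepsilon^2|X]\le\sigma^2$ for some $\sigma>0$. Independent copies $(x_t,y_t)$ of $(X,Y)$ arrive one at a time. One may want to predict the next response, or to estimate the slope $\beta^*$ itself. These tasks behave differently \cite{CH,HH}, and our concern is the second.

Let $K$ be a continuous reproducing kernel on $\mathcal T$, with Hilbert space $(\HK,\|\cdot\|_K)$ and integral operator $L_K$, and let $L_C=\bE[X\otimes X]$. We choose units so that $\max_uK(u,u)\le1$ and $\bE\|X\|_2^2\le1$. Put $Z=L_KX$ and $z_t=L_Kx_t$, so that $\langle f,Z\rangle_K=\langle f,X\rangle_2$ for $f\in\HK$. Following \cite{CTFG}, Guo, Guo and Shi \cite{GGS} analyzed the stochastic gradient iteration
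\begin{equation}\label{sgd}
\beta_1=0,\qquad \beta_{t+1}=\beta_t-\eta_t\big(\langle\beta_t,x_t\rangle_2-y_t\big)z_t .
\end{equation}
It is governed by the operator
\[
A=\bE[Z\otimes Z]=L_KL_C\quad\text{on }\HK .
\]
Write $\|f\|_A=\|A^{1/2}f\|_K$. The errors bounded in \cite{GGS} are the prediction error $\|\hat\beta-\beta^*\|_A^2$ and the error $\|\hat\beta-\beta^*\|_K^2$. Both are diagonal in the eigenbasis of $A$. The classical estimation error
\[
\|\hat\beta-\beta^*\|_2^2=\|L_K^{1/2}(\hat\beta-\beta^*)\|_K^2
\]
involves a second operator. Since $K$ is chosen by the user and $L_C$ is unknown, there is no reason for the two operators to commute. Yet the known optimality results for kernel estimators in this norm assume that they are aligned in some way.

We treat all quadratic losses together. Let $S\neq0$ be a known bounded operator from $\HK$ to a separable Hilbert space $(\mathcal G,\|\cdot\|)$, and let the loss be $\|S(\hat\beta-\beta^*)\|^2$. The inclusion $\iota:\HK\to L^2(\mathcal T)$ gives the classical error. Other choices give the error of a derivative, the error on a subdomain, or the prediction error in another population with known covariance. The benchmark is the minimax risk
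\[
\M(T)=\inf_{\hat\psi}\ \sup_{\|\beta^*\|_K\le1}\bE\|\hat\psi-S\beta^*\|^2
\]
for the given law of $X$ and independent $N(0,\sigma^2)$ noise. The infimum runs over all estimators based on $T$ observations. They may store the whole sample and know the law of $X$.

We ask whether a single online algorithm can match $\M(T)$ for every covariance. We show that no tuning of \eqref{sgd} does so, nor does any other method based on the kernel Gram matrix. The obstacle is that different directions need different stopping times, and the spectrum of $A$ does not say which. We then show that the answer is nevertheless yes. A second stochastic gradient recursion, which reads only the predictors, imposes the right stopping time in all directions at once. No covariance operator is ever estimated.

Section~\ref{sec:main} states the algorithm and the results. Section~\ref{sec:disc} compares them with earlier work and describes $\M(T)$ through a capacity. Section~\ref{sec:dec} decomposes the error. The upper bounds are proved in Section~\ref{sec:up} and the lower bounds for kernel methods in Section~\ref{sec:low}.

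\section{Main Results}\label{sec:main}

The upper bounds use two assumptions.

\begin{assumption}[Slope Condition]\label{as1}
$\|\beta^*\|_K\le1$.
\end{assumption}

\begin{assumption}[Moment Condition]\label{as2}
For a known $\cM\ge1$ and all $f\in\HK$,
\[
\bE\langle f,X\rangle_2^4\le\cM\big(\bE\langle f,X\rangle_2^2\big)^2 .
\]
\end{assumption}

Gaussian processes satisfy Assumption~\ref{as2} with $\cM=3$. By the Cauchy--Schwarz inequality and the noise condition,
\begin{equation}\label{mom}
\bE[\langle f,Z\rangle_K^2\,Z\otimes Z]\preceq\cM\|f\|_A^2A,\qquad
\bE[\varepsilon^2Z\otimes Z]\preceq\sigma^2A .
\end{equation}
Since $A=\iota^*L_C\iota$, H\"older's inequality for Schatten norms gives
\begin{equation}\label{half}
\Tr(A^{1/2})\le\|L_C^{1/2}\|_{\HS}\,\|\iota\|_{\HS}\le1,\qquad\text{hence}\qquad\Tr(A)\le1 .
\end{equation}

\subsection{The Algorithm}

Rescaling the loss, we assume $\|S\|=1$ in the algorithm and its analysis. The stream is cut into epochs $J=1,2,\dots$. An epoch has a \emph{filter order} $k\ge1$, and we put
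\[
n=2^J,\qquad \eta=\frac1{2\cM},\qquad \tau_j=\eta2^j,\qquad b=\min\{20^k,\ k\sqrt{3J}\}.
\]
A \emph{block} means $n$ fresh observations, relabeled $t=1,\dots,n$.

\medskip\noindent\textbf{Step 1 (learning).} On one block, run \eqref{sgd} in parallel with the constant step-sizes $\tau_j/n$, $j=1,\dots,J$. Let $\bar\beta_j$ be the average of the first $n$ iterates of run $j$. Put $\bar\beta_0=0$ and $v_{j,0}=\bar\beta_j-\bar\beta_{j-1}$.

\medskip\noindent\textbf{Step 2 (filtering).} Given a block, $v\in\HK$ and $\nu>0$, let $\mathcal F_{j,\nu}(v)=\frac1n\sum_{t=1}^nw_t$, where $w_1=0$ and
\begin{equation}\label{filter}
w_{t+1}=w_t-\eta\langle w_t,x_t\rangle_2z_t-\frac{\eta}{\tau_j}\Big(w_{t+1}+\frac1\nu S^*S(w_{t+1}-v)\Big).
\end{equation}
Fix a level $\mu>0$. For $l=1,\dots,k$, use the next block to compute $v_{j,l}=\mathcal F_{j,l\mu}(v_{j,l-1})$ for all $j$ in parallel. Put $\beta^\mu=\sum_{j=1}^Jv_{j,k}$.

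\medskip\noindent\textbf{Step 3 (choice of level).} Carry out Step 2 in parallel for $\mu=4^{-i}$, $i=1,\dots,J$, and perform Steps 1 and 2 three times on disjoint data. Among the three copies of $\beta^{4^{-i}}$, let $\tilde\beta_i$ be a member of a closest pair for the seminorm $\|S\cdot\|$. With $\tilde\beta_0=0$, the epoch returns
\begin{equation}\label{clip}
\sum_{i=1}^J\min\Big\{1,\frac{15\,b\,2^{-i}}{\|S(\tilde\beta_i-\tilde\beta_{i-1})\|}\Big\}(\tilde\beta_i-\tilde\beta_{i-1}).
\end{equation}

The estimator $\hat\beta_T$ is the output of the last epoch completed by time $T$, and is zero before the first one ends. An epoch reads $3(k+1)n$ observations, each once, and stores $O(J^2)$ functions. An observation costs $O(J^2)$ inner products and applications of known operators of the form $(I+\alpha S^*S)^{-1}$. For the $L^2$ loss $S^*S=L_K$, so these operators are diagonal in the eigenbasis of the kernel.

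The idea is as follows. The increment $v_{j,0}$ is what \eqref{sgd} learns between the training times $\tau_j/2$ and $\tau_j$. The operator $G_j=S(I+\tau_jA)^{-1}S^*$ measures, direction by direction, the worst-case bias left at that time. Recursion \eqref{filter} approximately applies $G_j(G_j+\nu)^{-1}$ to $Sv$. Step 2 therefore keeps each increment only in the directions where the bias still exceeds $\mu$.

\subsection{Analysis of the Estimation Error}

\begin{thm}\label{thm1}
Use the filter order $k=J$ in epoch $J$. Under Assumptions~\ref{as1} and~\ref{as2},
\[
\bE\|S(\hat\beta_T-\beta^*)\|^2\le C_1\log^6(T+1)\,\M(T)\qquad\text{for all }T\ge1,
\]
where $C_1$ depends only on $\cM$ and $\sigma$.
\end{thm}

The proof uses only \eqref{mom} and $\Tr(A)\le1$. Thus Theorem~\ref{thm1} holds for every linear model $Y=\langle\beta^*,Z\rangle+\varepsilon$ in a separable Hilbert space with $\|\beta^*\|\le1$, $\bE\|Z\|^2\le1$, and the same moment and noise conditions. Taking $S^*S$ to be a target covariance gives linear regression under an arbitrary covariate shift.

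In the functional model, a fixed filter order removes the logarithms.

\begin{thm}\label{thm2}
Use the same filter order $k$ in all epochs. Under Assumptions~\ref{as1} and~\ref{as2},
\[
\bE\|S(\hat\beta_T-\beta^*)\|^2\le C_2\sup_{T'\ge T}(T'/T)^{1/k}\M(T')\qquad\text{for all }T\ge1,
\]
where $C_2$ depends only on $\cM$, $\sigma$ and $k$. In particular, if $\M(T)=O(T^{-\gamma})$ for some $\gamma\ge1/k$, then the risk of $\hat\beta_T$ is $O(T^{-\gamma})$.
\end{thm}

The algorithm does not need to know $\gamma$ or $\sigma$. The order $k$ plays a role like that of the qualification of a regularization method: it only has to be large enough.

\subsection{Limits of Kernel Methods}

By a \emph{kernel method} we mean an estimator $\hat\beta=\sum_{t=1}^Ta_tL_Kx_t$ whose coefficients are measurable functions of the responses and of the Gram matrix $(\langle x_s,L_Kx_t\rangle_2)_{s,t}$. This covers ridge regression, all spectral filters, conjugate gradients, and \eqref{sgd} with any step-size schedule, averaging, momentum or number of passes. The tuning may be done by cross-validation. Let $\lambda_j(\cdot)$ denote eigenvalues in non-increasing order.

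\begin{thm}\label{thm3}
Let $\lambda_j(L_K)\asymp j^{-p}$ with $p>1$. Take the $L^2$ loss and $N(0,\sigma^2)$ noise.
\begin{itemize}
\item[(a)] For every $q>1$ there is a Gaussian process $X$ with
\[
\lambda_j(L_C)\asymp j^{-q},\qquad\lambda_j(A)\asymp j^{-p-q},\qquad\M(T)\asymp T^{-\frac p{p+q+1}},
\]
such that every kernel method, even one designed for this $X$, satisfies
\[
\sup_{\|\beta^*\|_K\le1}\bE\|\hat\beta-\beta^*\|_2^2\ge c\,T^{-\frac{p\theta}{p\theta+q+1}},\qquad\theta=\frac{p+q}{p+q+1}<1 .
\]
\item[(b)] For every large $T$, every kernel method and every bounded linear map $\Psi:\HK\to L^2(\mathcal T)$, there is a Gaussian process $X$ for which
\[
\sup_{\|\beta^*\|_K\le1}\bE\|\Psi\hat\beta-\beta^*\|_2^2\ge c\,T^{\frac1{2p+8}}\M(T).
\]
\end{itemize}
In both parts $\bE\|X\|_2^2\le1$, and $c>0$ depends only on $K$, $\sigma$ and, in (a), on $q$.
\end{thm}

In (a), the three spectra and the minimax rate are those of the aligned model of \cite{YC}, where ridge regression is optimal. So eigenvalue decay conditions cannot replace alignment. Part (b) shows that smoothing or truncating the output in a fixed way does not close the gap.

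\section{Comparisons and Discussions}\label{sec:disc}

For prediction, Cai and Yuan \cite{CY} proved that ridge regression is rate optimal without alignment. Optimal prediction rates are also known for stochastic gradient descent in Hilbert spaces \cite{DB,Li}. The online analyses \cite{CTFG,GGS,MG,SY} of Model \eqref{model} bound the prediction error or the $\HK$ error. For the latter they use source conditions of the type $\beta^*\in\operatorname{ran}(A^r)$, $r>0$, which depend on the unknown covariance.

For the $L^2$ error, optimal rates have been proved when the slope class is defined in the eigenbasis of $L_C$ \cite{HH}, under link conditions between $L_C$ and the class \cite{CJ}, and for aligned or commuting $L_K$ and $L_C$ \cite{YC,GSS}. In the non-commuting case, \cite{GSS} returns to source conditions and the $\HK$ norm. Theorem~\ref{thm3} shows that some such restriction is unavoidable for kernel methods.

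The closest work concerns general ellipsoids and quadratic losses. Extending the diagonal theory of Pinsker \cite{Pi}, Juditsky and Nemirovski \cite{JN}, Pathak, Wainwright and Xiao \cite{PWX}, and Liu, Zhang, Chen and Fang \cite{LZCF} describe the minimax risk by matrix optimization problems. Their optimal estimators are obtained by solving these problems, with the design or its covariance as input. Liu et al.\ also ask when stochastic gradient methods reach this risk without knowing the covariance. They give sufficient conditions, under power-law spectra and an ellipsoid that commutes with the covariance. Theorems~\ref{thm1} and~\ref{thm2} need no structural condition. Unlike plain stochastic gradient descent, our algorithm uses $S$. It also takes the kernel and the radius of the ball as given, and we do not claim adaptation to additional smoothness.

Several ingredients have precedents. The analysis of averaged iterates follows \cite{PJ,DB}. Spectral projections are built from repeated ridge solves in \cite{FMMS}. Locally varying smoothing and the comparison of successive levels come from Lepski's method \cite{LMS}, and the selection among independent copies from \cite{NY}. Orthogonal invariance is a standard source of lower bounds \cite{Ng}.

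We need a convenient form of the minimax risk. For $\delta>0$ define the \emph{joint capacity}
\[
\D(\delta)=\sup\sum_i\Big(\frac{\|Sf_i\|^2}\delta-\|f_i\|_K^2\Big)\in[0,\infty],
\]
where the supremum is over finite families in $\HK$ with $(\langle f_i,Af_l\rangle_K)_{i,l}\preceq I$. In finite dimension and for invertible $A$, it is the trace of the positive part of $A^{-1/2}(S^*S/\delta-I)A^{-1/2}$. For real $T>0$ let
\[
\rho(T)=\inf\{\delta>0:\D(\delta)\le T\}.
\]
Both $\D$ and $\rho$ are non-increasing. We have $\D(L\delta)\le\D(\delta)/L$ for $L\ge1$, and families of one unit vector give $\D(\delta)\ge\|S\|^2/\delta-1$. Hence
\begin{equation}\label{rho}
\rho(T/L)\le L\rho(T)\quad(L\ge1),\qquad\rho(T)\ge\|S\|^2/(1+T).
\end{equation}
The next theorem is a variant of the characterizations in \cite{PWX,LZCF}. We prove it for completeness, using the van Trees inequality as in \cite{LZCF}.

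\begin{thm}\label{thm4}
Under Assumption~\ref{as2},
\[
\frac{\rho(T)}{\pi^2+\sigma^{-2}}\le\M(T)\le(1+\sigma^2+\cM)\rho(T).
\]
Moreover, every decomposition $S=S_0+S_1A^{1/2}$ gives
\begin{equation}\label{upper}
\M(T)\le\|S_0\|^2+(\sigma^2+\cM)\|S_1\|_{\HS}^2/T .
\end{equation}
\end{thm}

\begin{proof}
The estimator $\frac1T\sum_ty_tS_1A^{1/2}(A+\lambda)^{-1}z_t$ has bias at most $\|S_0\|+\sqrt\lambda\|S_1\|$. By \eqref{mom}, its variance is at most the last term of \eqref{upper}. Letting $\lambda\downarrow0$ proves \eqref{upper}. Lemma~\ref{split} in the Appendix, with $\delta\downarrow\rho(T)$, then gives the upper bound.

Let $0<\delta<\rho(T)$. Some admissible family $f_1,\dots,f_m$ satisfies $\sum\|Sf_i\|^2>\delta W$, where $W=T+\sum\|f_i\|_K^2$. An orthogonal $m\times m$ change of the family preserves the constraint and both sums, so we may take the $f_i$ orthogonal in $\HK$. Then $\beta_\omega=W^{-1/2}\sum\omega_if_i$ lies in the unit ball for $\omega\in[-1,1]^m$. The Fisher information of the sample about $\omega$ is at most $T(W\sigma^2)^{-1}I\preceq\sigma^{-2}I$. The prior density $\prod\cos^2(\pi\omega_i/2)$ has information $\pi^2I$. By the van Trees inequality \cite{GL}, the Bayes risk for a linear functional $v\cdot\omega$ is at least $|v|^2/(\pi^2+\sigma^{-2})$. Summing over the coordinates of $S\beta_\omega$ in an orthonormal basis of $\mathcal G$ gives $\M(T)\ge\delta/(\pi^2+\sigma^{-2})$.
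\end{proof}

\begin{remark}[A non-aligned example]
Let $\HK$ be the Sobolev space $W^{m,2}[0,1]$ and $S=\iota$. Let $X(u)=\int_0^uv^\alpha\,dB_v$, where $B$ is a Brownian motion and $\alpha\ge0$. Then
\[
\M(T)\asymp\begin{cases}T^{-2m/(2m+3)},&\alpha<1/2,\\ (T/\log T)^{-2m/(2m+3)},&\alpha=1/2,\\ T^{-m/(m+1+\alpha)},&\alpha>1/2,\end{cases}
\]
and Theorem~\ref{thm2} attains these rates exactly once $1/k$ is below the exponent.

To verify the rates, note that $\|f\|_A^2=\int v^{2\alpha}F(v)^2dv$ with $F(v)=\int_v^1f$. Cut $[0,1]$ into cells of length $h$ and put $\Sigma=h^{-2}\sum_{i\le1/h}(ih)^{-2\alpha}$. On each cell, project onto polynomials of degree less than $m$, using orthonormal polynomials and rescaled smooth dual functions $\chi$ supported inside the right half of the cell. The remainder $S_0$ has norm $O(h^m)$ by the Bramble--Hilbert lemma. Since $\int f\chi=\int F\chi'$, the projection equals $S_1A^{1/2}$ with $\|S_1\|_{\HS}^2=O(\Sigma)$. Conversely, derivatives of rescaled bumps in the same half cells give an $A$-orthonormal family with $\sum\|f_i\|_2^2\asymp\Sigma$ and $\|f_i\|_K=O(h^{-m}\|f_i\|_2)$. By Theorem~\ref{thm4}, $\M(T)\asymp h^{2m}$ when $h^{-2m}\Sigma\asymp T$.
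\end{remark}

\begin{remark}
The operator $A$ has the same nonzero eigenvalues as $L_C^{1/2}L_KL_C^{1/2}$. By \eqref{half}, the capacity condition of \cite{GGS} always holds with $s=1/2$. So Theorem 3 of that paper already gives an online $\HK$ rate with no capacity assumption, a case listed as open in its Remark 1.
\end{remark}

\section{Error Decomposition}\label{sec:dec}

In this section and the next, Assumptions~\ref{as1} and~\ref{as2} hold, and $\lesssim$ hides constants that depend only on $\cM$ and $\sigma$. Fix an epoch. Sums over $j$ run from $1$ to $J$, and $1/\cM\le\tau_j\le n/2$ in this range. Put
\[
R_j=(I+\tau_jA)^{-1},\qquad G_j=SR_jS^*,\qquad N_j=\Tr(\tau_jAR_j)\le\tau_j .
\]
The singular value $s_i(B)$ of a bounded operator is its distance to the operators of rank less than $i$. Let $d_j(x)=\#\{i:s_i(G_j)>x\}$. From now on, set
\begin{equation}\label{delta}
\delta=2\sup_{1\le L\le\sqrt n}L^{1/k}\rho(Ln).
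\end{equation}
Then $\delta\ge1/n$ by \eqref{rho}, and $\D(y^{1/k}\delta)\le n/y$ for $n^{-1/2}\le y\le1$. Lemma~\ref{split} yields
\begin{gather}
S=S_0+S_1A^{1/2},\qquad\|S_0\|^2\le\delta,\qquad\|S_1\|_{\HS}^2\le\delta n,\label{S01}\\
\sum_{i\le m}s_i(G_j)\le2\delta m+\frac{2\delta n}{\tau_j},\qquad\|G_j\|\le\frac{3\delta n}{\tau_j},\label{G}\\
\sum_j\tau_j\,d_j(4y^{1/k}\delta)\le\frac{2n}y\qquad(n^{-1/2}\le y\le1).\label{count}
\end{gather}
We say that a centered random element $\zeta$ of $\mathcal G$ has \emph{size $a$ at scale $j$} if
\[
\Cov(\zeta)\preceq\frac anG_j\qquad\text{and}\qquad\bE\|\zeta\|^2\le\frac an\|G_j\|N_j .
\]
By \eqref{G}, this implies
\begin{equation}\label{size}
\bE\|\zeta\|^2\le3\delta aN_j/\tau_j\le3\delta a .
\end{equation}

We begin with Step 1. For $x\in[0,1]$ define
\[
r_j(x)=\frac1n\sum_{t=0}^{n-1}\Big(1-\frac{\tau_jx}n\Big)^t,\qquad g_{j,t}(x)=\frac{1-(1-\tau_jx/n)^{n-t}}x ,
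\]
with $r_0=1$ and $g_{0,t}=0$, and put $p_j=r_{j-1}-r_j$. The polynomial $g_{j,t}$ increases with $j$ and satisfies $0\le g_{j,t}\le\min\{\tau_j,1/x\}$. With $u=\tau_jx$ we have $1-u\le r_j\le\min\{1,1/u\}$. Hence $0\le p_j\le\min\{1,u,2/u\}$, where for $j=1$ we use $\tau_1\le1$. Writing $P_j=p_j(A)$, we obtain
\begin{equation}\label{P}
\sum_jP_j\preceq I,\qquad P_j^2\preceq P_j\preceq3R_j,\qquad P_j\preceq12(R_j-R_{j+1}),\qquad r_J(A)^2\preceq2R_J .
\end{equation}

\begin{lem}\label{learn}
We have
\begin{equation}\label{avg}
\bar\beta_j=\beta^*-r_j(A)\beta^*+\frac1n\sum_{t=1}^ng_{j,t}(A)(\varepsilon_tz_t+\xi_{j,t}),
\end{equation}
where $(\xi_{j,t})_t$ are martingale differences with $\Cov(\xi_{j,t})\preceq\gamma_{j,t}A$. The numbers $\gamma_j=\frac1n\sum_t\gamma_{j,t}$ satisfy $\sum_j\sqrt{\gamma_j}\lesssim1$. Moreover, $\zeta_{j,0}=Sv_{j,0}-SP_j\beta^*$ has size $a_{j,0}\lesssim\tau_j$ at scale $j$.
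\end{lem}

\begin{proof}
Let $h=\tau_j/n$, and let $e_t=\beta_t-\beta^*$ in run $j$. Then
\[
e_{t+1}=(I-hA)e_t+h(\varepsilon_tz_t+\xi_{j,t}),\qquad\xi_{j,t}=(A-z_t\otimes z_t)e_t .
\]
Iterating and averaging gives \eqref{avg}. By \eqref{mom} we may take $\gamma_{j,t}=\cM\bE\|e_t\|_A^2$. Since $h\cM\le1$ and $\Tr(A)\le1$,
\[
\bE\|e_{t+1}\|_K^2\le\bE\|e_t\|_K^2-h\,\bE\|e_t\|_A^2+h^2\sigma^2 .
\]
Summation gives $\gamma_j\le\cM(1/\tau_j+\sigma^2\tau_j/n)\lesssim2^{-j}+2^{j-J}$.

Finally, $g_{j-1,t}(A)$ and $g_{j,t}(A)$ are at most $2\tau_jR_j$, so
\[
\Cov(v_{j,0})\preceq2\Cov(\bar\beta_j)+2\Cov(\bar\beta_{j-1})\preceq\frac{a_{j,0}}nR_j^{1/2}(\tau_jAR_j)R_j^{1/2}
\]
with $a_{j,0}\lesssim\tau_j$. The middle factor is at most $I$ and has trace $N_j$, which proves the last claim.
\end{proof}

The next lemma describes Step 2. The noise of the filter is controlled by $\|(G_j+\nu)^{-1/2}Sv\|$ alone.

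\begin{lem}\label{filt}
Fix $j$ and $\nu>0$, and let $H=G_j(G_j+\nu)^{-1}$. There is a deterministic operator $\bar H$ on $\mathcal G$ with
\[
0\preceq\bar H\preceq H,\qquad\|H-\bar H\|\le2^{j-J+1},
\]
such that, for every $v\in\HK$, the element $\zeta=S\mathcal F_{j,\nu}(v)-\bar HSv$ is centered and has size $4\cM\|(G_j+\nu)^{-1/2}Sv\|^2$ at scale $j$.
\end{lem}

\begin{proof}
We drop the index $j$ and put
\[
h=\eta/\tau,\qquad D=I+S^*S/\nu,\qquad B=I+hD,\qquad F=\tau A+D .
\]
From $FRS^*=\nu^{-1}S^*(G+\nu)$ we get
\begin{equation}\label{wood}
w^\circ:=\nu^{-1}F^{-1}S^*Sv=RS^*(G+\nu)^{-1}Sv,\qquad SF^{-1}S^*=\nu H\preceq G .
\end{equation}
With $e_t=w_t-w^\circ$ and $\xi_t=(A-z_t\otimes z_t)w_t$, recursion \eqref{filter} can be written in two ways:
\begin{equation}\label{two}
Be_{t+1}=(B-hF)e_t+\eta\xi_t=e_t-\eta(z_t\otimes z_t)e_t+\eta(A-z_t\otimes z_t)w^\circ .
\end{equation}
The second form, together with $B\succeq I$, \eqref{mom} and $2\eta\cM=1$, gives
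\[
\bE\|e_{t+1}\|_K^2\le\bE\|e_t\|_K^2-\eta\,\bE\|e_t\|_A^2+\eta\|w^\circ\|_A^2 .
\]
We sum over $t$ and use $\tau\le\eta n$ and \eqref{wood} to find
\begin{equation}\label{energy}
\frac\tau n\sum_{t=1}^n\bE\|w_t\|_A^2\le4\big(\|w^\circ\|_K^2+\tau\|w^\circ\|_A^2\big)\le4\|(G+\nu)^{-1/2}Sv\|^2 .
\end{equation}

Since $\eta A\preceq I\preceq D$, we have $\frac h{1+h}B\preceq hF\preceq B$. So $Q=I-hF^{1/2}B^{-1}F^{1/2}$ satisfies $0\preceq Q\preceq(1+h)^{-1}I$. The first form in \eqref{two} reads
\[
F^{1/2}e_{t+1}=QF^{1/2}e_t+\tau(I-Q)F^{-1/2}\xi_t .
\]
Let $\bar Q=\frac1n\sum_{t=0}^{n-1}Q^t$. It lies between $0$ and $I$, and $\|\bar Q\|\le\frac{1+h}{nh}\le2^{j-J+1}$. Averaging the last display gives $S\mathcal F_{j,\nu}(v)=\bar HSv+\zeta$ with
\[
\bar H=\frac1\nu SF^{-1/2}(I-\bar Q)F^{-1/2}S^*,\qquad\zeta=\frac\tau nSF^{-1/2}\sum_{t=1}^n(I-Q^{n-t})F^{-1/2}\xi_t .
\]
The claims on $\bar H$ follow from \eqref{wood}. The $\xi_t$ are martingale differences with $\Cov(\xi_t)\preceq\cM\bE\|w_t\|_A^2A$. The operator $\tau F^{-1/2}AF^{-1/2}$ is at most $I$ and has trace at most $N_j$. Together with $SF^{-1}S^*\preceq G$ and \eqref{energy}, this gives the size of $\zeta$.
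\end{proof}

Fix $\mu>0$. Let $H_{j,l}$ and $\bar H_{j,l}$ be the operators of Lemma~\ref{filt} for $\nu=l\mu$, and let $\zeta_{j,l}=Sv_{j,l}-\bar H_{j,l}Sv_{j,l-1}$. The blocks are independent, so $\zeta_{j,0},\dots,\zeta_{j,k}$ are martingale differences. Write $\Pi_j^{i,l}=\bar H_{j,l}\cdots\bar H_{j,i+1}$, with $\Pi_j^{l,l}=I$. These operators are deterministic contractions, and
\begin{equation}\label{vjl}
Sv_{j,l}=\Pi_j^{0,l}SP_j\beta^*+\Xi_{j,l},\qquad\Xi_{j,l}=\sum_{i=0}^l\Pi_j^{i,l}\zeta_{j,i}.
\end{equation}
Lemma~\ref{filt}, \eqref{P} and \eqref{G} give
\begin{equation}\label{pert}
\|(\Pi_j^{0,l}-H_{j,l}\cdots H_{j,1})SP_j\|\le k2^{j-J+1}\sqrt{3\|G_j\|}\lesssim k\sqrt\delta\,2^{(j-J)/2}.
\end{equation}
Also $0\preceq\bar H_{j,l}\preceq G_j/\mu$, so for $\theta>0$ the operator $\bar H_{j,l}$ is within distance $\theta$ of an operator of rank at most $d_j(\theta\mu)$. Multiplying, we obtain
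\begin{equation}\label{rank}
\#\{m:s_m(\Pi_j^{i,l})>\theta^{l-i}\}\le k\,d_j(\theta\mu).
\end{equation}

\begin{prop}\label{decomp}
For every $\mu>0$,
\[
S(\beta^\mu-\beta^*)=\mathcal B_1+\mathcal B_2+\sum_j\Xi_{j,k},
\]
where $\mathcal B_1$ and $\mathcal B_2$ are deterministic, $\|\mathcal B_1\|\le b\sqrt\mu$ and $\|\mathcal B_2\|\lesssim k\sqrt\delta$.
\end{prop}

\begin{proof}
Let $\Phi(x)=\prod_{l=1}^kx/(x+l\mu)$. Since $\beta^*=\sum_jP_j\beta^*+r_J(A)\beta^*$, the identity holds with
\begin{align*}
\mathcal B_1&=-\sum_j(I-\Phi(G_j))SP_j\beta^*,\\
\mathcal B_2&=\sum_j(\Pi_j^{0,k}-\Phi(G_j))SP_j\beta^*-Sr_J(A)\beta^* .
\end{align*}
The bound on $\mathcal B_2$ follows from \eqref{pert} and $\|Sr_J(A)\|^2\le2\|G_J\|\lesssim\delta$.

As $\sum_jP_j\preceq I$, any bounded operators $B_j:\HK\to\mathcal G$ satisfy
\begin{equation}\label{cs}
\Big\|\sum_jB_jP_j\Big\|^2\le\Big\|\sum_jB_jP_jB_j^*\Big\| .
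\end{equation}
We have $0\le1-\Phi(x)\le\min\{1,k^2\mu/x\}$, so $x(1-\Phi(x))^2\le k^2\mu$. With $SP_jS^*\preceq3G_j$, this gives $\|\mathcal B_1\|^2\le3Jk^2\mu$.

For a bound free of $J$ we use telescoping. If $U\succeq V$ are positive and invertible, then
\[
V^{-1}-U^{-1}-U^{-1}(U-V)U^{-1}=U^{-1}(U-V)V^{-1}(U-V)U^{-1}\succeq0 .
\]
Take $U=G_j+\nu$ and $V=G_{j+1}+\nu$. Since $SP_jS^*\preceq12(G_j-G_{j+1})$,
\begin{align*}
\sum_j(G_j+\nu)^{-1}SP_jS^*(G_j+\nu)^{-1}&\preceq12\sum_j\big[(G_{j+1}+\nu)^{-1}-(G_j+\nu)^{-1}\big]\\
&\preceq\frac{12}\nu I .
\end{align*}
By \eqref{cs}, $\|\sum_j\nu(G_j+\nu)^{-1}SP_j\|\le\sqrt{12\nu}$. The poles of $\Phi$ are simple, and
\[
1-\Phi(x)=\sum_{l=1}^kc_l\frac{l\mu}{x+l\mu},\qquad|c_l|=\binom kl\frac{l^k}{k!}\le\binom kle^k .
\]
Therefore $\|\mathcal B_1\|\le(2e)^k\sqrt{12k\mu}\le20^k\sqrt\mu$.
\end{proof}

\section{Bounding the Estimation Error}\label{sec:up}

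We first bound the noise in Proposition~\ref{decomp}, uniformly over all sufficiently large levels $\mu$. We then analyze Step 3 and prove Theorems~\ref{thm1} and~\ref{thm2}.

\subsection{Analysis at a Fixed Level}

Write $V_{j,l}=\bE\|\Xi_{j,l}\|^2=\sum_{i=0}^l\bE\|\Pi_j^{i,l}\zeta_{j,i}\|^2$. We start with a coarse estimate.

\begin{lem}\label{coarse}
Let $\mu\ge4k\delta$ and $1\le l\le k$. Then $\zeta_{j,l}$ has size $a_{j,l}$ at scale $j$, where
\[
a_{j,l}\lesssim k+V_{j,l-1}/\mu\lesssim k+N_j .
\]
\end{lem}

\begin{proof}
Applying Lemma~\ref{filt} conditionally on the earlier blocks, we may take
\[
a_{j,l}=4\cM\bE\|(G_j+\mu)^{-1/2}Sv_{j,l-1}\|^2 .
\]
The $H_{j,i}$ are contractions that commute with $G_j$, and $\|(G_j+\mu)^{-1/2}SP_j\|^2\le3$ by \eqref{P}. So \eqref{vjl} and \eqref{pert} give $a_{j,l}\lesssim1+k^2\delta/\mu+V_{j,l-1}/\mu$. This proves the first bound.

By \eqref{size}, we have $V_{j,0}\lesssim\delta N_j$ and
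\[
V_{j,l}-V_{j,l-1}\le\bE\|\zeta_{j,l}\|^2\lesssim k\delta+V_{j,l-1}/k .
\]
Iterating at most $k$ times gives $V_{j,l}\lesssim\delta(N_j+k^2)$, and the second bound follows.
\end{proof}

When $k=J$, the later rounds of the filter remove the noise created by the earlier ones.

\begin{prop}\label{noise1}
Let $k=J$. There is a constant $C_3$, depending only on $\cM$ and $\sigma$, such that $\bE\|\sum_j\Xi_{j,k}\|^2\lesssim k^5\delta$ for all $\mu\ge C_3k\delta$.
\end{prop}

\begin{proof}
Take $C_3\ge8$. Then $d_j(\mu/2)\le2n/\tau_j$ by \eqref{count} with $y=1$. By \eqref{rank} with $\theta=1/2$,
\[
(\Pi_j^{i,l})^*\Pi_j^{i,l}\preceq E+4^{i-l}I
\]
for an orthogonal projection $E$ of rank at most $2kn/\tau_j$. By \eqref{G}, $\Tr(EG_j)\le6k\delta n/\tau_j$. The two inequalities in the definition of size now give
\[
\bE\|\Pi_j^{i,l}\zeta_{j,i}\|^2\le\delta\,a_{j,i}\big(6k/\tau_j+3\cdot4^{i-l}\big).
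\]
In the first term we use $a_{j,i}\lesssim k\tau_j$, which holds for $0\le i\le k$ by Lemmas~\ref{learn} and~\ref{coarse}. In the second we use $a_{j,0}\lesssim n$ and $a_{j,i}\lesssim k+V_{j,i-1}/\mu$. For some $C_4=C_4(\cM,\sigma)$ this gives
\[
V_{j,l}\le C_4\delta\Big(k^3+4^{-l}n+\frac1\mu\sum_{i=1}^l4^{i-l}V_{j,i-1}\Big),\qquad0\le l\le k .
\]
Note that $\sum_{i=1}^l4^{i-l}(k^3+2^{1-i}n)\le4(k^3+2^{-l}n)$. If $C_3\ge8C_4$, induction on $l$ yields $V_{j,l}\le2C_4\delta(k^3+2^{-l}n)$. As $2^k=n$, we get $V_{j,k}\lesssim k^3\delta$. Minkowski's inequality over the $J=k$ scales completes the proof.
\end{proof}

For a fixed $k$ we must sum over the scales without losing a factor $J$. Here we use the first inequality in \eqref{half}.

\begin{prop}\label{noise2}
For every $k\ge1$ and $\mu\ge4k\delta$, we have $\bE\|\sum_j\Xi_{j,k}\|^2\lesssim k^2\delta$.
\end{prop}

\begin{proof}
Write $\Pi_j=\Pi_j^{0,k}$.

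\emph{Noise from Step 2.} By Lemma~\ref{coarse} and \eqref{size},
\[
\bE\|\Xi_{j,k}-\Pi_j\zeta_{j,0}\|^2\lesssim k\delta(k+N_j)N_j/\tau_j .
\]
Since $\sum_j\sqrt{\tau_jx}/(1+\tau_jx)\le7$ for all $x\ge0$, we have
\[
\sum_jN_j/\sqrt{\tau_j}\le7\Tr(A^{1/2})\le7 .
\]
This is a dyadic form of the trace identity in \cite[Theorem 5]{GGS}. It also implies $\sum_j\sqrt{N_j/\tau_j}\lesssim\sum_j\tau_j^{-1/4}\lesssim1$. By Minkowski's inequality, the second moment of $\sum_j(\Xi_{j,k}-\Pi_j\zeta_{j,0})$ is $\lesssim k^2\delta$.

\emph{An operator bound.} Let $q_j$ be functions on $[0,1]$ with $0\le q_j\le\tau_j$ and $\sum_jxq_j(x)\le1$. We claim that
\begin{equation}\label{key}
\Big\|\sum_j\Pi_jSq_j(A)A^{1/2}\Big\|_{\HS}^2\lesssim k\delta n .
\end{equation}
Using the polar decomposition, write $\Pi_j=\Pi_j'+\Pi_j''$, where $\|\Pi_j''\|\le n^{-1/2}$ and $\Pi_j'$ has singular values $(s_i(\Pi_j)-n^{-1/2})_+$. By \eqref{rank}, \eqref{count} and $\mu\ge4\delta$,
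\begin{equation}\label{hs}
\sum_j\tau_j\|\Pi_j'\|_{\HS}^2\le\int_{n^{-1/2}}^12yk\sum_j\tau_jd_j(y^{1/k}\mu)\,dy\le4kn .
\end{equation}
The Cauchy--Schwarz inequality, applied on each eigenvector of $A$, gives for any bounded $B_j$
\[
\Big\|\sum_jB_jq_j(A)A^{1/2}\Big\|_{\HS}^2\le\sum_j\|B_jq_j(A)^{1/2}\|_{\HS}^2 .
\]
By \eqref{S01}, $\Pi_jS=\Pi_jS_1A^{1/2}+\Pi_j'S_0+\Pi_j''S_0$. For $B_j=\Pi_jS_1A^{1/2}$, the right side above is at most $\|S_1\|_{\HS}^2\le\delta n$. For $B_j=\Pi_j'S_0$, it is at most $4k\delta n$ by \eqref{hs}. For the third part, the triangle inequality bounds the Hilbert--Schmidt norm by $\sqrt{\delta/n}\,\sum_j\tau_j\|A^{1/2}\|_{\HS}\le\sqrt{\delta n}$. This proves \eqref{key}.

\emph{Noise from Step 1.} By \eqref{avg}, the terms of $\sum_j\Pi_j\zeta_{j,0}$ that carry the factor $\varepsilon_tz_t$ add up to
\[
\frac1n\sum_{t=1}^n\Big[\sum_j\Pi_jS(g_{j,t}-g_{j-1,t})(A)\Big]\varepsilon_tz_t .
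\]
By \eqref{mom} and \eqref{key} with $q_j=g_{j,t}-g_{j-1,t}$, this sum has second moment $\lesssim k\delta$. The remaining terms are
\[
\pm\frac1n\sum_{t=1}^n\Pi_jSg_{i,t}(A)\xi_{i,t},\qquad1\le j\le J,\quad i\in\{j-1,j\},\quad i\ge1 .
\]
By \eqref{key} with the single nonzero function $q_j=g_{i,t}$, each has second moment $\lesssim k\delta\gamma_i$. Minkowski's inequality and $\sum_i\sqrt{\gamma_i}\lesssim1$ complete the proof.
\end{proof}

\subsection{Analysis of the Online Algorithm}

\begin{lem}\label{select}
Let $\mu_*\ge1/n$. Suppose that for each $\mu\ge\mu_*$ there is a random variable $U_\mu\ge0$ with
\[
\|S(\beta^\mu-\beta^*)\|\le b\sqrt\mu+U_\mu,\qquad\bE U_\mu^2\le b^2\mu_* .
\]
Then the output \eqref{clip} has risk $\lesssim b^2\mu_*$.
\end{lem}

\begin{proof}
Let $m$ be the largest positive integer with $4^{-m}\ge\mu_*$, or $m=0$ if there is none. Then $m\le J$ and $2^{-m}<2\sqrt{\mu_*}$. For $1\le i\le m$, let $W_i$ be the median of the three independent copies of $U_{4^{-i}}$, and put $W_0=0$. If two of three points lie within distance $r$ of a target, then both members of a closest pair lie within $3r$ of it. Hence
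\[
\|S(\tilde\beta_i-\beta^*)\|\le3(b2^{-i}+W_i),\qquad0\le i\le m ,
\]
where the case $i=0$ uses $\|S\beta^*\|\le1\le b$. In particular, $\tilde\beta_m$ has risk $\lesssim b^2\mu_*$.

By Chebyshev's inequality and independence, $\mathbb P(W_i>x)\le3b^4\mu_*^2/x^4$. So $\bE(W_i-x)_+^2\le3b^4\mu_*^2/x^2$. For $1\le i\le m$, the $i$th term of \eqref{clip} differs from $\tilde\beta_i-\tilde\beta_{i-1}$, in the seminorm $\|S\cdot\|$, by at most
\[
3(W_i-b2^{-i})_++3(W_{i-1}-b2^{-i})_+ .
\]
The root mean squares of these differences sum to $\lesssim\sum_{i=1}^mb\mu_*2^i\lesssim b\sqrt{\mu_*}$. The terms of \eqref{clip} with $i>m$ have total seminorm at most $15b2^{-m}\le30b\sqrt{\mu_*}$. Minkowski's inequality gives the result.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm1} and~\ref{thm2}]
Until the first epoch ends, the loss is at most $1\le(1+T)\rho(T)$ and $T\le6(k+1)$. Both claims then follow from Theorem~\ref{thm4}. Otherwise, let $J$ be the last completed epoch and $k$ its filter order. Then $n\le T\le12(k+2)n$.

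We apply Lemma~\ref{select} with $U_\mu=\|\mathcal B_2\|+\|\sum_j\Xi_{j,k}\|$ from Proposition~\ref{decomp}, and with $\mu_*=C_5k^2\delta$ for a large constant $C_5=C_5(\cM,\sigma)$.

For Theorem~\ref{thm1} we have $k=J$ and $b^2=3k^3$. The hypothesis of Lemma~\ref{select} holds by Proposition~\ref{noise1}, so the risk is $\lesssim k^5\delta$. In \eqref{delta} we have $L^{1/k}\le\sqrt2$. By \eqref{rho} and Theorem~\ref{thm4},
\[
\delta\le3\rho(n)\lesssim k\rho(T)\lesssim k\M(T).
\]
As $k\le\log_2T$, Theorem~\ref{thm1} follows.

For Theorem~\ref{thm2} we have $1\le b\le20^k$. The hypothesis holds by Proposition~\ref{noise2}, so the risk is $\lesssim400^kk^2\delta$. Given $L\ge1$, let $T'=\lceil LT\rceil$. Then $Ln\le T'\lesssim kLn$. By \eqref{rho} and Theorem~\ref{thm4},
\[
L^{1/k}\rho(Ln)\lesssim k\,(T'/T)^{1/k}\M(T').
\]
Taking the supremum over $L$ bounds $\delta$ and proves Theorem~\ref{thm2}.
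\end{proof}

\section{Bounding the Error of Kernel Methods from Below}\label{sec:low}

In this section $Z$ is a centered Gaussian element, the noise is independent and $N(0,\sigma^2)$, and $\hat\beta$ is a kernel method. Inner products without a subscript are those of $\HK$. Constants may depend on $K$, $q$ and $\sigma$.

The Gram matrix is $(\langle z_s,z_t\rangle)_{s,t}$. So for an orthogonal map $O$ of $\HK$, the law of $\hat\beta$ under $(OAO^*,O\beta^*)$ is the law of $O\hat\beta$ under $(A,\beta^*)$.

\begin{lem}\label{sym}
Let $\beta^*=w$ be a unit eigenvector of $A$ with eigenvalue $\alpha>0$, and let $g\in\HK$. Then
\begin{equation}\label{sym1}
\bE(\langle\hat\beta,g\rangle-1)^2\ge\bE(\langle\hat\beta,w\rangle\langle w,g\rangle-1)^2 .
\end{equation}
Suppose also that $\langle\hat\beta,w\rangle$ is integrable with mean $a$, and that $e\perp w$ is a unit eigenvector with the same eigenvalue. Then
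\begin{equation}\label{sym2}
\bE\langle\hat\beta,g\rangle^2\ge\frac{a^2\sigma^2}{T\alpha}\langle g,e\rangle^2 .
\end{equation}
\end{lem}

\begin{proof}
The reflections $2w\otimes w-I$ and $I-2e\otimes e$ commute with $A$ and fix $w$, so they preserve the law of $\hat\beta$. Averaging over the first gives \eqref{sym1}. Averaging over the second gives $\bE\langle\hat\beta,g\rangle^2\ge\langle g,e\rangle^2\,\bE\langle\hat\beta,e\rangle^2$.

We may assume $\bE\langle\hat\beta,e\rangle^2<\infty$. Then $\bE\langle\hat\beta,e\rangle=0$ by the second reflection. By rotation, $\langle\hat\beta,e\rangle$ has mean $a\sin\phi$ under the slope $w_\phi=w\cos\phi+e\sin\phi$. For small $\phi$, the $\chi^2$ divergence of the law of the sample under $w_\phi$ from its law under $w$ is
\[
\chi^2=\big(1-2\alpha\|w_\phi-w\|_K^2/\sigma^2\big)^{-T/2}-1 .
\]
By the Cauchy--Schwarz inequality, $a^2\sin^2\phi\le\chi^2\,\bE\langle\hat\beta,e\rangle^2$. Letting $\phi\to0$ proves \eqref{sym2}.
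\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
Let $\kappa_j=\lambda_j(L_K)$, with $L^2$-orthonormal eigenfunctions $\varphi_j$. The functions $e_j=\sqrt{\kappa_j}\varphi_j$ form an orthonormal basis of $\HK$. We specify the covariance $A$ of $Z$ and put $X=\sum_j\kappa_j^{-1/2}\langle Z,e_j\rangle\varphi_j$. Then $L_KX=Z$ and $\bE\|X\|_2^2=\sum_j\langle e_j,Ae_j\rangle/\kappa_j$.

\medskip\noindent(a) Call the indices $j_\ell=\lceil2^{\theta\ell}\rceil$, $\ell\ge\ell_0$, special. Choose $\ell_0$ so large that they are distinct and fill at most half of each dyadic interval. Let $Ae_j=\alpha_je_j$, where $\alpha_j=c_02^{-\ell(p+q)}$ if $j=j_\ell$, or if $j$ is not special and $2^\ell\le j<2^{\ell+1}$.

The eigenvalue $\alpha_j/\kappa_j$ of $L_C$ is of order $j^{-q-1}$ at special indices and of order $j^{-q}$ elsewhere. So the ordered spectra are as stated, and $\bE\|X\|_2^2\le1$ for small $c_0$. The special indices grow geometrically, so as $\delta\downarrow0$,
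\[
\D(\delta)=\sum_j\frac{(\kappa_j/\delta-1)_+}{\alpha_j}\asymp\delta^{-1-(q+1)/p}.
\]
Theorem~\ref{thm4} gives the order of $\M(T)$.

Take $\beta^*=e_{j_\ell}$, and assume that the risk is finite. Apply \eqref{sym2} with $g=e=e_j$ for the non-special $j\in[2^\ell,2^{\ell+1})$. This gives
\[
\bE\|\hat\beta-\beta^*\|_2^2\gtrsim(1-a)^22^{-\ell p\theta}+a^2\,\frac{2^{\ell(q+1)}}T .
\]
The choice $2^\ell\asymp T^{1/(p\theta+q+1)}$ proves (a).

\medskip\noindent(b) Put
\[
m=\lfloor T^{1/(p+4)}\rfloor,\quad M=2m\lceil m^{1/(2p)}\rceil,\quad\alpha=\sqrt m/T,\quad\sin\phi=m^{-1/4}.
\]
For $1\le i\le m$ let $u_i=e_{m+i}$ and $v_i=e_{M+i}$. Then $\|u_i\|_2^2\asymp m^{-p}$ and $\|v_i\|_2^2\asymp m^{-p-1/2}$. For each index $i_0\le m$ and each sign, define a model by $\beta^*=u_{i_0}$ and the following eigenvalues of $A$:
\[
\begin{array}{ll}
\alpha&\text{on }u_{i_0}\text{ and on }u_i\sin\phi\mp v_i\cos\phi\quad(i\ne i_0),\\
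m\alpha&\text{on }u_i\cos\phi\pm v_i\sin\phi\quad(i\ne i_0),\\
\kappa_j/(2M)&\text{on }e_j,\text{ for }j\le m\text{ and for }2m<j\le M .
\end{array}
\]
Let $A$ vanish on the orthogonal complement. For large $T$,
\[
\bE\|X\|_2^2\le\tfrac12+O(m^{p+5/2}/T)\le1 .
\]

Let $E$ be the orthogonal projection onto the span of $u_{i_0}$ and the eigenvectors in the last two rows. Put $S_0=\iota(I-E)$ and $S_1=\iota A^{-1/2}E$. Then
\[
\|S_0\|^2\lesssim m^{-p-1/2},\qquad\|S_1\|_{\HS}^2\lesssim m^{-p}/\alpha+M^2\lesssim Tm^{-p-1/2}.
\]
By \eqref{upper}, $\M(T)\lesssim m^{-p-1/2}$ in each of the $2m$ models. It remains to show that $\Psi\hat\beta$ has risk $\gtrsim m^{-p}$ in one of them.

With $g_i=\kappa_{m+i}^{-1/2}\Psi^*\varphi_{m+i}$, we have
\[
\|\Psi\hat\beta-\beta^*\|_2^2\ge\kappa_{2m}\sum_{i=1}^m\big(\langle\hat\beta,g_i\rangle-\langle\beta^*,u_i\rangle\big)^2 .
\]
The pairs $(A,\beta^*)$ of the $2m$ models are orthogonally equivalent, so $\langle\hat\beta,\beta^*\rangle$ has the same law in all of them. If some risk exceeds $\kappa_{2m}/4$, we are done. Otherwise \eqref{sym1} shows that this law has a finite mean $a$, and that $a\langle u_i,g_i\rangle\ge1/2$ for every $i$.

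Now take $i_0=1$. For $i\ge2$, apply \eqref{sym2} with $g=g_i$ and $e=u_i\sin\phi\mp v_i\cos\phi$. The average of $\langle g_i,e\rangle^2$ over the two signs is at least $\langle g_i,u_i\rangle^2\sin^2\phi$. So the average of the two risks is at least
\[
\kappa_{2m}(m-1)\frac{\sigma^2\sin^2\phi}{4T\alpha}=\kappa_{2m}\,\sigma^2\,\frac{m-1}{4m}\gtrsim m^{-p}.\qedhere
\]
\end{proof}

\appendix

\section{Appendix: A Splitting Lemma}

The following lemma turns a bound on the joint capacity into a decomposition of $S$. The decomposition is used only in the analysis. We keep the notation $G_j$ and $d_j$ of Section~\ref{sec:dec}.

\begin{lem}\label{split}
Let $\delta>0$ and $\D(\delta)<\infty$. Then $S=S_0+S_1A^{1/2}$ with $\|S_0\|^2\le\delta$ and $\|S_1\|_{\HS}^2\le\delta\D(\delta)$. Moreover,
\[
\sum_{i\le m}s_i(G_j)\le2\delta m+\frac{2\delta\D(\delta)}{\tau_j},\qquad\sum_j\tau_jd_j(4\delta)\le2\D(\delta).
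\]
\end{lem}

\begin{proof}
Fix an orthonormal eigenbasis of $A$. Let $V_N$ be the span of its first $N$ vectors, or the whole space if there are fewer. On $V_N$, put $B=(A+N^{-1}I)^{1/2}$ and define a self-adjoint operator $\Lambda$ by
\[
\langle Bf,\Lambda Bf\rangle_K=\|Sf\|^2/\delta-\|f\|_K^2 .
\]
Let $u_i$ be orthonormal eigenvectors of $\Lambda$ for its positive eigenvalues. The family $f_i=B^{-1}u_i$ is admissible in the definition of $\D$, so $\Tr(\Lambda_+)\le\D(\delta)$. For $f\in V_N$,
\[
\|Sf\|^2\le\delta\big(\|f\|_K^2+\|\Lambda_+^{1/2}Bf\|_K^2\big).
\]
Thus $(f,\Lambda_+^{1/2}Bf)\mapsto Sf/\sqrt\delta$ extends to a contraction $(U_0,U_1)$ from $V_N\oplus V_N$ to $\mathcal G$. The operators $S_0^N=\sqrt\delta\,U_0$ and $S_1^N=\sqrt\delta\,U_1\Lambda_+^{1/2}$ obey the stated bounds, and $S=S_0^N+S_1^NB$ on $V_N$.

Extend both operators by zero and take limits in the weak operator topology along a subsequence. The bounds persist. Since $Bf\to A^{1/2}f$ for every basis vector $f$, the limits satisfy $S=S_0+S_1A^{1/2}$.

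Finally, $\|R_j^{1/2}\|\le1$ and $\|A^{1/2}R_j^{1/2}\|\le\tau_j^{-1/2}$, so
\[
s_i(G_j)^{1/2}=s_i(SR_j^{1/2})\le\sqrt\delta+s_i(S_1)/\sqrt{\tau_j}.
\]
Squaring and summing gives the first inequality. Also, $s_i(G_j)>4\delta$ forces $\tau_j<s_i(S_1)^2/\delta$. As the $\tau_j$ are dyadic,
\[
\sum_j\tau_jd_j(4\delta)\le\frac2\delta\sum_is_i(S_1)^2\le2\D(\delta).\qedhere
\]
\end{proof}

\end{document}
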